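# A Short Analysis of an Infeasible Nesterov–Todd Interior Point Method on Monotone Semi-definite Linear Complementarity Problems: Polynomial Complexity and Local Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Sim's $\mathcal O(n\ln(\max\{n\tau_0,\|r_0\|\}/\epsilon))$ iteration bound for an infeasible predictor-corrector method with the Nesterov–Todd direction. The method is applied to a solvable monotone semi-definite linear complementarity problem, from a well-centered initial point that is large relative to a solution. The proof compares the full predictor step directly with that solution. The same comparison gives global convergence and, under strict complementarity, Sim's two sufficient conditions for superlinear convergence. An appendix, not needed for these proofs, replaces the leading factor $n$ by $\sqrt n$ for the same algorithm and hypotheses.

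## 1 Introduction

Monotone semi-definite linear complementarity problems (SDLCPs) [3] include the optimality conditions of semi-definite programs. A strictly feasible point is seldom at hand, so they are commonly solved by infeasible interior point methods. Potra and Sheng [9] and Kojima, Shida and Shindoh [2] studied infeasible semi-definite versions of the Mizuno–Todd–Ye predictor-corrector method [5]. Sim [12] analyzed the algorithm of [9] on SDLCPs with the Nesterov–Todd (NT) direction [8]. His main result, Theorem 2 of [12], is an iteration bound linear in $n$.

The difficulty in such a bound is to estimate the predictor direction, to which monotonicity does not apply directly. The proofs known to us shift the direction by a multiple of $(X_0-X^*,Y_0-Y^*)$, the difference between the initial point and a solution. They then estimate both the shift and the shifted direction in the current scaling. This is the route of [9, 12]. It persists in Roos's simplified analysis for linear programs [10] and in the recent work [4] on vector complementarity problems.

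We use no shift. The full predictor step already satisfies the linear equations, so monotonicity compares it with a solution at once. Moreover, if $(u,v)$ is the NT-scaled direction, the scaled full step is just $(-v,-u)$. This gives Proposition 2, in which the initial point does not occur. Propositions 7, 9 and 10 of [12], with their six auxiliary quantities, are then unnecessary. We also need no Kronecker products, and we check positive definiteness without a continuity argument. We retain every choice of parameters and step lengths allowed in [12].

Several ingredients are borrowed. Comparing the predictor step with a complementary pair is a device from the *local* analysis of Potra and Sheng [9]. Our point is that it also gives the global bound. The estimates in Proposition 1 follow [5, 6, 9, 12], and the convex combination in Proposition 3 is standard [9, 12, 13].

The proof of the main theorem is complete at the end of Section 3. Section 4 derives the two local theorems of [12] from the same propositions, assuming strict complementarity. The Appendix sharpens the iteration bound.

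### 1.1 Facts and Notation

Let $S^n$ be the space of real symmetric $n\times n$ matrices. We write $M\bullet K=\operatorname{Tr}(M^TK)$ and $H(M)=(M+M^T)/2$. The symbol $\|\cdot\|$ denotes the Frobenius or Euclidean norm, so that $\|H(MK)\|\le\|M\|\|K\|$.

**Fact 1.** *Let $M\in\Re^{n\times n}$ and $U,V,D\in S^n$.*

*(a) $\operatorname{Tr}(M^2)=\|H(M)\|^2-\|M-H(M)\|^2\le\|H(M)\|^2$.*

*(b) If $U\bullet V\ge0$, then $\|U\|^2+\|V\|^2\le\|U+V\|^2$.*

*(c) If $U\succeq0$ and $D\succ0$, then $\|U\|\le\operatorname{Tr}U\le D\bullet U/\lambda_{\min}(D)$.*

## 2 The Predictor-Corrector Algorithm on an SDLCP

Let $\tilde n=n(n+1)/2$, let $\mathcal A,\mathcal B:S^n\to\Re^{\tilde n}$ be linear, and let $q\in\Re^{\tilde n}$. The *residual* of a pair $(X,Y)\in S^n\times S^n$ is $\mathcal A(X)+\mathcal B(Y)-q$. A *solution* of the SDLCP is a pair $X^*,Y^*\succeq0$ with zero residual and $X^*Y^*=0$.

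**Assumption 1.** *(a) If $\mathcal A(U)+\mathcal B(V)=0$, then $U\bullet V\ge0$. (b) A solution exists.*

This is assumed throughout. By (a),
$$(X-X')\bullet(Y-Y')\ge0\quad\text{whenever $(X,Y)$ and $(X',Y')$ have equal residuals.}\tag{1}$$
In place of (b), [12] assumes that $(\mathcal A\ \mathcal B)$ is onto and that some positive definite pair has zero residual. Together with (a), these conditions imply (b) [3]. The main theorem does not need this implication, since its hypothesis supplies a solution.

For $X,Y\succ0$, let $W\succ0$ satisfy $WYW=X$, and take any $P$ with $P^TP=W^{-1}$. The *scaled form at $(X,Y)$* of a pair $(U,V)$ is $(PUP^T,P^{-T}VP^{-1})$. Scaling preserves inner products between first and second components. The scaled form of $(X,Y)$ itself is $(D,D)$ for some $D\succ0$, and $D^2=PXYP^{-1}$. The neighborhood used in [12] is
$$\mathcal N(\beta,\tau)=\{(X,Y):X,Y\succ0,\ \|D^2-\tau I\|\le\beta\tau\}.$$
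Note that $\|D^2-\tau I\|^2=\operatorname{Tr}((XY-\tau I)^2)$. For $\beta\le1/2$, every pair in $\mathcal N(\beta,\tau)$ satisfies
$$\tfrac12\tau I\preceq D^2\preceq\tfrac32\tau I,\qquad X\bullet Y=\|D\|^2\le\tfrac32n\tau.\tag{2}$$

The NT direction at $(X,Y)$ with data $(\nu,\bar r)$ solves
$$H(P(X\Delta Y+\Delta XY)P^{-1})=\nu I-D^2,\qquad \mathcal A(\Delta X)+\mathcal B(\Delta Y)=-\bar r.$$
Let $(u,v)$ be the scaled form of $(\Delta X,\Delta Y)$. The first equation reads $H(D(u+v))=\nu I-D^2$. The map $Z\mapsto H(DZ)$ is injective on $S^n$, since $Z\bullet H(DZ)=\operatorname{Tr}(ZDZ)$. The first equation is therefore equivalent to
$$u+v=\nu D^{-1}-D.\tag{3}$$
The system is square, and a solution of its homogeneous version has $u+v=0$ and $u\bullet v\ge0$, hence vanishes. So the direction exists and is unique.

**Algorithm 1** ([9, 12]). Take $0<\beta_1<\beta_2<1/2$ with $\beta_2^2/(2(1-\beta_2))\le\beta_1$, and put $\gamma=\beta_2-\beta_1$. Take $\epsilon>0$ and $(X_0,Y_0)\in\mathcal N(\beta_1,\tau_0)$, where $\tau_0=X_0\bullet Y_0/n$. Let $r_k$ denote the residual of $(X_k,Y_k)$. For $k=0,1,\dots$:

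**(a1)** Stop if $\max\{X_k\bullet Y_k,\|r_k\|\}\le\epsilon$.

**(a2)** *(Predictor.)* Compute the direction at $(X_k,Y_k)$ with data $(0,r_k)$, and set
$$\delta_k=\frac{\|H(uv)\|}{\tau_k},\qquad \alpha_{k,1}=\frac{2}{1+\sqrt{1+4\delta_k/\gamma}}.$$
Let $\alpha_{k,2}$ be the largest $\tilde\alpha\le1$ such that
$$(X_k+\alpha\Delta X,\,Y_k+\alpha\Delta Y)\in\mathcal N(\beta_2,(1-\alpha)\tau_k)\quad\text{for all }\alpha\in[0,\tilde\alpha]\setminus\{1\}.$$
Take any step length $\hat\alpha_k\in[\alpha_{k,1},\alpha_{k,2}]$, reaching $(\hat X_k,\hat Y_k)$. If $\hat\alpha_k=1$, stop.

**(a3)** *(Corrector.)* Put $\tau_{k+1}=(1-\hat\alpha_k)\tau_k$. Obtain $(X_{k+1},Y_{k+1})$ by adding to $(\hat X_k,\hat Y_k)$ the direction at that pair with data $(\tau_{k+1},0)$.

If $\hat\alpha_k=1$, letting $\alpha\to1$ and using (2) shows that $(\hat X_k,\hat Y_k)$ is a solution.

**Proposition 1.** *At each iteration, $(X_k,Y_k)\in\mathcal N(\beta_1,\tau_k)$, $r_k=(\tau_k/\tau_0)r_0$ and $\alpha_{k,1}\le\alpha_{k,2}$.*

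*Proof.* We use the following test, for $\tau>0$ and $\beta<1$. A pair lies in $\mathcal N(\beta,\tau)$ if its scaled form $(U,V)$, at any point, satisfies
$$U+V\succ0,\qquad\|H(UV)-\tau I\|\le\beta\tau.$$
Indeed, $H(UV)\succ0$. If $Uw=\lambda w$ with $\|w\|=1$, the numbers $\lambda$ and $w^TVw$ thus have positive sum and positive product. Hence $U\succ0$, and likewise $V\succ0$. Fact 1(a) with $M=UV-\tau I$ gives the neighborhood inequality.

Now argue by induction on $k$. For the predictor, $u+v=-D$. The matrices $U=D+\alpha u$ and $V=D+\alpha v$ satisfy $U+V=(2-\alpha)D$ and $H(UV)=(1-\alpha)D^2+\alpha^2H(uv)$. Since $\alpha_{k,1}$ is the positive root of $\delta_k\alpha^2=\gamma(1-\alpha)$, for $0\le\alpha\le\alpha_{k,1}$ we have
$$\|H(UV)-(1-\alpha)\tau_kI\|\le((1-\alpha)\beta_1+\alpha^2\delta_k)\tau_k\le\beta_2(1-\alpha)\tau_k.$$
The test gives $\alpha_{k,1}\le\alpha_{k,2}$.

For the corrector, scale at $(\hat X_k,\hat Y_k)$ and write $\tau=\tau_{k+1}$. The matrices $U=D+u$ and $V=D+v$ satisfy $U+V=D+\tau D^{-1}$ and $H(UV)=\tau I+H(uv)$. Here $u\bullet v\ge0$, so Fact 1(b) gives
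$$\|H(uv)\|\le\tfrac12\|u+v\|^2=\tfrac12\|D^{-1}(\tau I-D^2)\|^2\le\frac{\beta_2^2\tau}{2(1-\beta_2)}\le\beta_1\tau.$$
The test applies again. Finally, the predictor multiplies the residual by $1-\hat\alpha_k$, and the corrector preserves it. $\square$

## 3 Global Convergence and Polynomial Complexity

Fix a solution $(X^*,Y^*)$. Since $X_0,Y_0\succ0$, there is a number $\rho$ with
$$\rho\ge1,\qquad X^*\preceq\rho X_0,\qquad Y^*\preceq\rho Y_0.\tag{4}$$

**Lemma 1.** *Under (4), $\sqrt{\delta_k}\le13\rho^2n$ at each iteration.*

The proof is in Subsection 3.1. The lemma gives
$$\frac1{\hat\alpha_k}\le\frac1{\alpha_{k,1}}\le1+\sqrt{\frac{\delta_k}{\gamma}}\le\frac{14\rho^2n}{\sqrt\gamma},\qquad\text{so}\qquad\frac{\tau_k}{\tau_0}\le\exp\Big(-\frac{k\sqrt\gamma}{14\rho^2n}\Big).\tag{5}$$
By (2) and Proposition 1, we also have
$$\max\{X_k\bullet Y_k,\|r_k\|\}\le\tfrac32\max\{n\tau_0,\|r_0\|\}\,\tau_k/\tau_0.\tag{6}$$

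**Theorem 1.** *Run Algorithm 1 without Step (a1). Either it stops at a solution, or $X_k\bullet Y_k\to0$, $r_k\to0$, and every accumulation point of the iterates is a solution.*

*Proof.* The limits follow from (5) and (6). For $X,Y\succeq0$, the equation $X\bullet Y=0$ implies $XY=0$. $\square$

We come to the main theorem. We may assume $\epsilon<\max\{n\tau_0,\|r_0\|\}$, since otherwise the algorithm stops immediately. Put
$$L=\ln\frac{3\max\{n\tau_0,\|r_0\|\}}{2\epsilon}.$$

**Theorem 2.** *Let $P_0$ be the scaling matrix at $(X_0,Y_0)$. Suppose that some solution satisfies*
$$\max\{\|P_0X^*P_0^T\|,\ \|P_0^{-T}Y^*P_0^{-1}\|\}\le\sqrt{\tau_0}.$$
*Then Algorithm 1 stops, at a solution in (a2) or an $\epsilon$-approximate solution in (a1), after at most*
$$\left\lceil\frac{28\,nL}{\sqrt{\beta_2-\beta_1}}\right\rceil$$
*iterations.*

*Proof.* Scale at $(X_0,Y_0)$. By the hypothesis and (2), both scaled components of the solution are $\preceq\sqrt{\tau_0}I\preceq\sqrt2D$. Thus (4) holds with $\rho=\sqrt2$. Apply (5) and (6). $\square$

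### 3.1 Proof of Lemma 1

We apply (1) twice, first to the full predictor step and then to the iterate.

**Proposition 2.** *Scale at $(X_k,Y_k)$. Let $(u,v)$ be the scaled predictor direction, and let $(\bar x,\bar y)$ be the scaled form of any pair with zero residual. Then*
$$\|v+\bar x\|^2+\|u+\bar y\|^2\le\|D-\bar x-\bar y\|^2,\tag{7}$$
*and consequently*
$$\sqrt{\tau_k\delta_k}\le\|D\|+2\|\bar x\|+2\|\bar y\|.\tag{8}$$

*Proof.* The pair $(X_k+\Delta X,Y_k+\Delta Y)$ has zero residual. By (3), its scaled form is $(D+u,D+v)=(-v,-u)$. So (1) gives $(v+\bar x)\bullet(u+\bar y)\ge0$, and (7) is Fact 1(b). By the triangle inequality, $\|u\|$ and $\|v\|$ are each at most the right side of (8). Finally, $\tau_k\delta_k\le\|u\|\|v\|$. $\square$

For $0<\tau\le\tau_0$, call a pair *$\tau$-admissible* if it lies in $\mathcal N(\beta_2,\tau)$ and has residual $(\tau/\tau_0)r_0$. By Proposition 1, the $k$th iterate is $\tau_k$-admissible.

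**Proposition 3.** *Under (4), every $\tau$-admissible pair satisfies $X^*\bullet Y+X\bullet Y^*\le4\rho^2n\tau$.*

*Proof.* Put $\psi=\tau/\tau_0$ and $(X_\psi,Y_\psi)=\psi(X_0,Y_0)+(1-\psi)(X^*,Y^*)$. By (4),
$$X_\psi\bullet Y_\psi\le(\psi^2+2\rho\psi(1-\psi))n\tau_0\le2\rho n\tau.$$
This pair has the same residual as $(X,Y)$, so (1) and (2) give
$$X_\psi\bullet Y+X\bullet Y_\psi\le X\bullet Y+X_\psi\bullet Y_\psi\le4\rho n\tau.\tag{9}$$
It remains to note that $X^*\preceq\rho X_\psi$ and $Y^*\preceq\rho Y_\psi$, by (4). $\square$

*Proof of Lemma 1.* Let $(x^*,y^*)$ be the scaled form of the solution at $(X_k,Y_k)$. By Fact 1(c), (2) and Proposition 3,
$$\|x^*\|+\|y^*\|\le\frac{D\bullet(x^*+y^*)}{\sqrt{\tau_k/2}}=\frac{X^*\bullet Y_k+X_k\bullet Y^*}{\sqrt{\tau_k/2}}\le4\sqrt2\,\rho^2n\sqrt{\tau_k}.\tag{10}$$
Now (8) gives $\sqrt{\delta_k}\le\sqrt{3n/2}+8\sqrt2\rho^2n\le13\rho^2n$. $\square$

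This completes the proofs of Theorems 1 and 2.

## 4 Local Convergence

In this section, Step (a1) is omitted and the sequence of iterates is taken to be infinite. It is bounded, because (9) implies $X_0\bullet Y_k+X_k\bullet Y_0\le4\rho n\tau_0$. *Superlinear convergence* means $\tau_{k+1}/\tau_k\to0$. By (2), this is equivalent to the same property for $X_k\bullet Y_k$.

**Assumption 2.** *Some solution is strictly complementary, that is, $X^*+Y^*\succ0$.*

In a suitable orthonormal basis, such a solution has the form
$$X^*=\operatorname{Diag}(\Lambda_1,0),\qquad Y^*=\operatorname{Diag}(0,\Lambda_2),\qquad\Lambda_1,\Lambda_2\succ0,\tag{11}$$
where one of the two blocks may be absent. Other matrices are partitioned accordingly.

**Theorem 3.** *Under Assumption 2, if $X_kY_k/\sqrt{\tau_k}\to0$, then the convergence is superlinear.*

*Proof.* By (5), it suffices to show that every subsequence has a further subsequence along which $\delta_k\to0$. We may therefore assume that the iterates converge to a solution.

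This limit is strictly complementary. Indeed, (2) gives $X_k^{-1}\preceq2Y_k/\tau_k$. For the solution in Assumption 2, Proposition 3 then bounds $X^*\bullet X_k^{-1}$ by a constant $C$. So $X^*\preceq CX_k$, and similarly $Y^*\preceq CY_k$. From now on, let $(X^*,Y^*)$ be the limit itself, written as in (11).

By Proposition 3, $(X_k)_{22}$ and $(Y_k)_{11}$ are $\mathcal O(\tau_k)$. Put $T_k=\operatorname{Diag}(I,\tau_k^{-1/2}I)$. The positive definite matrices $\tilde X_k=T_kX_kT_k$ and $\tilde Y_k=\tau_k^{-1}T_k^{-1}Y_kT_k^{-1}$ have bounded diagonal blocks. Along a further subsequence,
$$\tilde X_k\to\begin{pmatrix}\Lambda_1&F\\F^T&*\end{pmatrix},\qquad\tilde Y_k\to\begin{pmatrix}*&G\\G^T&\Lambda_2\end{pmatrix}.$$
Both limits are positive definite, since the eigenvalues of $\tilde X_k\tilde Y_k$ are at least $1/2$.

We show that $F=G=0$ by the argument of [11] and [12, Claim 1]. The $(1,2)$ block of the hypothesis gives $\Lambda_1G+F\Lambda_2=0$. With $\psi=\tau_k/\tau_0$, the diagonal blocks contribute $o(\tau_k)$ to the nonnegative product $(X_k-X_\psi)\bullet(Y_k-Y_\psi)$. Dividing by $\tau_k$ and passing to the limit, we get
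$$0\le F\bullet G=-\|\Lambda_1^{1/2}G\Lambda_2^{-1/2}\|^2.$$
Thus $F=G=0$, and $(\tilde X_k-X^*)(\tilde Y_k-Y^*)\to0$.

Scale at $(X_k,Y_k)$, and put $Q=\tau_k^{-1/4}PT_k^{-1}$. Since $Q\tilde X_kQ^T=Q^{-T}\tilde Y_kQ^{-1}=D/\sqrt{\tau_k}$, both $Q$ and $Q^{-1}$ stay bounded. Hence
$$K:=(D-x^*)(D-y^*)=\tau_k\,Q(\tilde X_k-X^*)(\tilde Y_k-Y^*)Q^{-1}=o(\tau_k).$$
Let $E=D-x^*-y^*$. As $x^*y^*=0$, we have $H(K)=H(DE)$. So
$$\sqrt{\tau_k/2}\,\|E\|^2\le\operatorname{Tr}(EDE)=E\bullet K,$$
and $E=o(\sqrt{\tau_k})$. By (7), $u=-y^*+o(\sqrt{\tau_k})$ and $v=-x^*+o(\sqrt{\tau_k})$. With (10) and $y^*x^*=0$, this gives $uv=o(\tau_k)$, so $\delta_k\to0$. $\square$

For the second condition, write the linear equations as $A_i\bullet X+B_i\bullet Y=q_i$. As in [12], take them in block echelon form relative to (11), which means the following.

- The pairs $((A_i)_{11},(B_i)_{22})$ are linearly independent for $i\le i_1$, and zero for $i>i_1$.
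- The pairs $((A_i)_{12},(B_i)_{12})$ are linearly independent for $i_1<i\le i_1+i_2$, and zero for $i>i_1+i_2$.

**Theorem 4.** *Let Assumption 2 hold, with the equations in this form. Suppose that $A_i=0$ or $B_i=0$ for each $i$. Suppose also that*

1. *$q_i=0$ whenever $i\le i_1$ and $B_i\ne0$, and*
2. *$A_i\bullet X_0=0$ whenever $i>i_1+i_2$.*

*Then the convergence is superlinear. The same holds with the roles of $(A_i,X_0)$ and $(B_i,Y_0)$ exchanged.*

*Proof.* For $i>i_1$, we have $q_i=A_i\bullet X^*+B_i\bullet Y^*=0$. Together with condition 1, this gives $\mathcal B(Y^*)=0$. If $\mathcal A(U)=0$, monotonicity applied to $(\pm U,Y^*)$ gives $U\bullet Y^*=0$. Hence $Y^*=\sum c_iA_i$, where we take $c_i=0$ if $A_i=0$. Then also $\sum c_iB_i=0$.

The echelon form forces $c_i=0$, first for $i\le i_1$ and then for $i\le i_1+i_2$. Condition 2 now gives $X_0\bullet Y^*=0$. Thus $Y^*=0$ and $X^*\succ0$. By Proposition 3, $Y_k=\mathcal O(\tau_k)$, so Theorem 3 applies. The other case is symmetric. $\square$

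**Remark 1.** The proof shows that the hypotheses of Theorem 4 force $Y^*=0$ or $X^*=0$. The numerical example (71) of [12] does not contradict this. It is not in echelon form, since its $A_2$ and $A_3$ have the same off-diagonal block.

## 5 Conclusion

Once the iterates are known to stay in the neighborhood, the iteration bound of [12] follows from two applications of monotonicity. One compares the full predictor step with a solution. The other compares the iterate with a point on the segment joining the initial point to that solution. Under strict complementarity, the same inequalities yield both sufficient conditions for superlinear convergence.

## Appendix

Lemma 1 bounds the worst predictor step. A different comparison pair in Proposition 2 shows that very short steps are rare.

**Theorem 5.** *Under Assumption 1 and (4), Algorithm 1 stops within $C\sqrt{n/\gamma}\,(\rho^2+L)$ iterations, where $C$ is an absolute constant. Under the hypothesis of Theorem 2, one may take $\rho^2=2$.*

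We know of no earlier bound of this order for this algorithm. The example of Gu and Roos [1] concerns the worst value along the path of a quantity governing the step length, so it does not exclude an amortized bound.

Put $h=1/(4\sqrt n)$. Define the *potential* of a $\tau$-admissible pair as $\Phi=(X^*\bullet Y+X\bullet Y^*)/\tau$. By Proposition 3, $0\le\Phi\le4\rho^2n$. The scalar estimate in the next proof adapts the gradient inequality for self-concordant barriers [7].

**Claim 1.** *Let $(X,Y)$ be $\tau$-admissible and $(X',Y')$ be $\theta\tau$-admissible, with potentials $\Phi,\Phi'$ and $h\le\ln(1/\theta)\le2h$. The pair*
$$(\bar X,\bar Y)=\frac{(X'-\theta X,\ Y'-\theta Y)}{1-\theta}$$
*has zero residual, and its scaled form at $(X,Y)$ satisfies*
$$\max\{\|\bar x\|,\|\bar y\|\}\le10\sqrt\tau\,(\Phi-\Phi'+37\sqrt n).$$
*In particular, $\Phi'\le\Phi+37\sqrt n$.*

*Proof.* Note that $h/2\le1-\theta\le2h\le1/2$. The residual vanishes by admissibility, so (1) gives $X^*\bullet\bar Y+\bar X\bullet Y^*\le\bar X\bullet\bar Y$. This rearranges to
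$$\Gamma:=(X'-\theta X)\bullet\Big(\frac Y\tau-\frac{Y'}{\theta\tau}\Big)\le(1-\theta)(\Phi-\Phi').\tag{12}$$

Let $\lambda_1,\dots,\lambda_n>0$ be the eigenvalues of $(\theta X)^{-1}X'$. To evaluate $\Gamma$, apply to both pairs a map $(U,V)\mapsto(RUR^T,R^{-T}VR^{-1})$ that turns $\theta X$ into $I$ and $X'$ into $\Lambda=\operatorname{Diag}(\lambda_i)$. This preserves $\Gamma$ and the neighborhoods. In the new coordinates,
$$\|Y/\tau-\theta I\|\le\theta/2,\qquad\|\Lambda^{1/2}Y'\Lambda^{1/2}/(\theta\tau)-I\|\le1/2.$$
Let $a$ and $b$ be the diagonals of $Y/\tau$ and $\Lambda^{1/2}Y'\Lambda^{1/2}/(\theta\tau)$. Then $a_i,b_i\ge1/4$ and $\|a-b\|\le1+(1-\theta)\sqrt n\le3/2$. Also
$$\Gamma=\sum_i(\lambda_i-1)(a_i-b_i/\lambda_i).$$
Dropping the index, each summand has the two expressions
$$a\frac{(\lambda-1)^2}{\lambda}+(a-b)\frac{\lambda-1}{\lambda}=b\frac{(\lambda-1)^2}{\lambda}+(a-b)(\lambda-1).$$
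Use the first if $\lambda\ge1$ and the second otherwise. With $s=(\lambda-1)^2/\max\{1,\lambda\}$, the summand is at least
$$s/4-|a-b|\sqrt s\ge s/8-2(a-b)^2.$$
Put $\ell=(\sum_i(\lambda_i-1)^2)^{1/2}$. Then $\sum_is_i\ge\ell^2/(1+\ell)\ge\ell-1$, so summing gives $\ell\le8\Gamma+37$.

The symmetric matrix $D^{-1/2}\bar xD^{-1/2}$ is similar to $X^{-1}\bar X$, whose eigenvalues are $\theta(\lambda_i-1)/(1-\theta)$. By (2), (12) and $1/(1-\theta)\le8\sqrt n$,
$$\|\bar x\|\le\sqrt{3\tau/2}\,\frac{\ell}{1-\theta}\le8\sqrt{3\tau/2}\,(\Phi-\Phi'+37\sqrt n).$$
Since $\Gamma$ is symmetric in the two components, the same bound holds for $\bar y$. $\square$

*Proof of Theorem 5.* Continue the run without Step (a1), and put $t_k=\ln(\tau_0/\tau_k)$. By (6), it suffices to count the indices with $t_k<L$.

Either $\tau_k\to0$ or some $\hat\alpha_k=1$. In both cases, the predictor segments contain a $\tau$-admissible pair for every $\tau\in(0,\tau_0]$. For $i\ge0$, let $\phi_i$ be the potential of such a pair with $\tau=\tau_0e^{-ih}$. Set $\phi_{-1}=4\rho^2n$ and
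$$M_i=\frac{40}{\sqrt\gamma}\,(\phi_{i-1}-\phi_{i+2}+75\sqrt n).$$
Each $M_i$ is positive, by Proposition 3 if $i=0$ and by two applications of Claim 1 otherwise.

Suppose that $ih\le t_k<(i+1)h$, and let $\Phi_k$ be the potential of the $k$th iterate. Then $\Phi_k\le\phi_{i-1}+37\sqrt n$, by Claim 1 or, if $i=0$, by Proposition 3. Apply Claim 1 to this iterate and the pair defining $\phi_{i+2}$, and insert the result in (8):
$$\sqrt{\delta_k}\le\sqrt{3n/2}+40(\phi_{i-1}-\phi_{i+2}+74\sqrt n).$$
Hence $1/\hat\alpha_k\le1+\sqrt{\delta_k/\gamma}\le M_i$. Since $t_{k+1}-t_k\ge\hat\alpha_k$, at most $1+hM_i$ indices have $t_k\in[ih,(i+1)h)$.

Sum over $0\le i<m=\lceil L/h\rceil$. The potentials telescope, so the count is at most
$$m+\frac{10}{\sqrt{\gamma n}}\big(12\rho^2n+75m\sqrt n\big).$$
As $m\le4\sqrt nL+1$, the theorem follows. $\square$
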